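# Mixed predictive mean matching for data integration: phase transitions and the effect of many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive mean matching (PMM) compares a recipient's prediction with the donors' predictions (PMM A) or with their observed outcomes (PMM B). Czerniawska et al. (2024) proposed two mixed distances with a slowly vanishing weight $1/a$ on the outcome, hoping to combine the robustness of PMM A with the precision of PMM B. We derive the bias of both. We assume a linear working model fitted on the $n$ donors, a fixed number of matches, and independently drawn samples of comparable size. Under smoothness and overlap conditions, the first mixture has transitions at $a\asymp n^{1/2}$, $n$ and $n^{3/2}$, unless explicit constants vanish. At $a\asymp n$ it can be inconsistent under a correct model. The second mixture has a bias of order $1/a$. We then show that ordinary PMM A with $p$ additional Gaussian covariates is exactly a noisy mixture of the second kind, with weight close to $p/n$. Suppose that $p/n\to\kappa\in(0,1)$, the model is correct, the errors are independent of the covariates and the predictive mean ranges over an interval. Then PMM A is consistent for all target covariate distributions if and only if the errors are normal. For smaller $p$, under the smoothness and overlap conditions, we obtain the leading bias. When its constant is non-zero, the critical number of covariates is, up to logarithms, $n^{1/2}$ for heteroscedastic errors, $n^{3/4}$ for skewed errors and $n^{5/6}$ for non-normal kurtosis.

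Keywords: high-dimensional regression, mass imputation, non-probability surveys, phase transition, Poisson approximation

## 1 Introduction

Registers, web panels and other non-probability sources often record a study variable that a probability survey lacks. Mass imputation (MI) joins the two by filling in that variable for every surveyed unit (Kim et al., 2021; Yang et al., 2021; see Wu, 2022, for a review). Predictive mean matching (PMM; Rubin, 1986; Little, 1988) suits this task. It imputes values that were actually observed, and it matches on a single number however many covariates there are.

Czerniawska et al. (2024) studied two versions. PMM A matches predictions to predictions and tolerates some misspecification. PMM B matches predictions to observed outcomes and was more precise in their simulations. They proposed two distances that mix these comparisons, with weight $1/a$ on the observed outcome. They suggested that a slowly diverging $a$ would preserve the asymptotic behaviour of PMM A, and left the analysis and the choice of $a$ open. They also argued that PMM escapes the curse of dimensionality.

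The two topics are linked. A donor's fitted value contains a share of its own outcome, so PMM A with many covariates is already a mixed matching. We work with a least squares fit on $n$ donors, a fixed number of matches and independent sampling. The contributions are the following.

1. Under smoothness and interior overlap, we describe the first mixture for every growth rate of $a$, including data-dependent choices. For $a=o(n)$ it has the limit of the regression estimator, so robustness is lost. For $a\asymp n$ it can be inconsistent even though PMM A and PMM B are both consistent. The thresholds for first-order equivalence to these two estimators are $n^{3/2}$ and $n^{1/2}$, unless explicit constants vanish.
2. Under similar conditions, the second mixture keeps the limit of PMM A but adds a bias of order $1/a$, even with normal errors. Thus neither proposal works as intended in general.
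3. We represent PMM A with $p$ additional Gaussian covariates exactly as a mixed matching in fixed dimension. This gives its limit when $p$ is proportional to $n$ and, for independent errors, a characterisation of the normal law. Under smoothness and overlap it also gives a sequence of critical dimensions, sharp up to logarithms.

Earlier limit theory for matching on an estimated score assumes a fixed dimension (Abadie & Imbens, 2016; Yang & Kim, 2020; He & Han, 2023) or sparsity (Antonelli et al., 2018). It does not cover distances that contain the donor's outcome. Closest to our third contribution are Hansen (2008) and Abadie et al. (2018), who noted that in-sample prognostic scores overfit and distort comparisons, and Cattaneo et al. (2019), who found a bias of order $p/n$ in smooth two-step estimators. For PMM A we find that this term cancels under homoscedasticity, and that higher error moments then set the critical dimension.

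Several tools are borrowed: Poissonisation and blocking from geometric probability (Penrose, 2003), the calculation behind Tweedie's formula (Efron, 2011), rotational invariance of Gaussian designs (El Karoui et al., 2013), and characterisation of normality by constant regression (Kagan et al., 1973).

Section 2 gives the notation, algorithms and assumptions. Section 3 states the results, Section 4 evaluates them in an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Basic setup

### 2.1 Notation and motivation

The non-probability sample $S_{\rm NP}$ consists of $n$ *donors* $(X_j,Y_j)$ with law $P$, where $X\in\mathbb R^d$ includes an intercept. The probability sample $S_{\rm P}$ consists of $n_{\rm P}$ *recipients* with covariates $X_i$ and design weights $\omega_i$, scaled to have expectation one. In the target population the covariates have law $Q$ and $Y$ has mean $\mu$.

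Let $\beta^*$ be the least squares coefficient under $P$, and put
$$M=X^T\beta^*,\qquad \varepsilon=Y-M,\qquad \sigma^2=\mathbb E_P[\varepsilon^2].$$
Write $\bar\varepsilon(s)$ and $\sigma_M^2(s)$ for the mean and variance of $\varepsilon$ given $M=s$ under $P$. Two limits will recur:
$$\mu_{\rm MI}=\mathbb E_Q[M],\qquad \mu_A=\mathbb E_Q[M+\bar\varepsilon(M)].$$
The model is *correct* if $\mathbb E[Y\mid X]=M$ both under $P$ and in the target population. Then $\mu_{\rm MI}=\mu_A=\mu$. The equality $\mu_A=\mu$ still holds if the common regression function is any function of $M$. This is the robustness that mixing is meant to keep.

### 2.2 Mixed matching algorithms

**Algorithm 1.**

1. Fit least squares on $S_{\rm NP}$ and compute predictions $\hat y$ in both samples.
2. For each $i\in S_{\rm P}$, find the $k$ donors that minimise one of the following distances, breaking ties arbitrarily:
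$$d_A=|\hat y_i-\hat y_j|,\qquad d_B=|\hat y_i-Y_j|,$$
$$d_1=|\hat y_i-\hat y_j|+\tfrac1a|\hat y_i-Y_j|,\qquad d_2=\big|\hat y_i-\hat y_j+\tfrac1a(\hat y_i-Y_j)\big|.$$
3. Let $z_i$ be the mean outcome of these donors, and return $n_{\rm P}^{-1}\sum_i\omega_iz_i$.

The four estimators are denoted by $\hat\mu_A,\hat\mu_B,\hat\mu_1(a),\hat\mu_2(a)$. The last two are the mixtures of Czerniawska et al. (2024), and both equal $\hat\mu_A$ at $a=\infty$. The regression estimator is $\hat\mu_{\rm MI}=n_{\rm P}^{-1}\sum_i\omega_i\hat y_i$.

### 2.3 Assumptions

The letters $c,C$ denote positive constants that may change between occurrences. The laws $P,Q$ and the integers $d,k$ are fixed.

- **(A1)** The donors are i.i.d. The pairs $(X_i,\omega_i)$ are i.i.d. and independent of the donors, with $c\le\omega_i\le C$ and $\mathbb E[\omega_i g(X_i)]=\mathbb E_Q[g(X)]$ for bounded $g$. Also $c\le n_{\rm P}/n\le C$, $\mathbb E_P[XX^T]$ is non-singular and $\sigma^2>0$. Both $|X|$ (under $P$ and $Q$) and $|Y|$ have a finite exponential moment.
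- **(A2)** (Smoothness.) $X$ is an invertible linear function of $(M,W)$ for some vector $W$. Under $P$, the pair $(M,\varepsilon)$ has a smooth conditional density $f(s,v\mid w)$ given $W=w$, with $|\partial_s^i\partial_v^jf|\le C_{ij}e^{-c|v|}$ for all $i,j\ge0$.

Let $f(s,v)$ be the density of $(M,\varepsilon)$ and $f_M$ that of $M$, both under $P$.

- **(A3)** (Interior overlap.) Under $Q$, $M$ lies in a compact interval $I$ on which $f(s,0)>0$. The $Q$-law of $(M,W)$ has a bounded density with respect to the product of Lebesgue measure and some probability measure.
- **(A4)** (Positivity.) The law $Q$ has a bounded density with respect to the $P$-law of $X$. For every $j\ge1$,
$$|\partial_s^jf(s,v\mid w)|\le C_j(1+|s|+|v|+|w|)^{C_j}f(s,v\mid w).$$
- **(B1)** (Section 3.3 only.) The regression in Algorithm 1 also includes $p\ge1$ covariates $G\sim\mathcal N(0,I_p)$. In both samples they are independent across units and independent of all other variables.

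### 2.4 Discussion regarding the assumptions

Assumption (A1) describes simple random sampling from an i.i.d. population, or Poisson sampling given the sample size, with overlap between the samples ignored. Assumption (A2) needs a continuous outcome and one continuous covariate with a non-zero coefficient. The other covariates may be discrete.

Assumptions (A3) and (A4) are alternatives. The first requires overlap only in $M$ and excludes boundary effects, as do similar conditions in Abadie and Imbens (2006) and Holzmann and Meister (2024). When the donors are drawn from the target population itself, (A3) describes a domain of that population. Remark 2 and (A4) cover whole populations.

Assumption (B1) does not require sparse coefficients. Suppose that all population covariates are jointly normal, and that the outcome and both selection mechanisms depend on them through finitely many linear combinations. Put those combinations in $X$ and let $G$ be the standardised remainder. Fitted values are invariant under this change of basis, so the analyst need not know it.

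## 3 Main results

### 3.1 The first mixed distance

Let $H_k(x)=\mathbb P[\mathrm{Poisson}(x)<k]$ and $\Lambda_s(x)=2\int(x-|v|)_+f(s,v)\,dv$. For $\tau>0$ define
$$\psi_s(\tau)=\frac2{k\tau}\int_0^\infty H_k\Big(\frac{\Lambda_s(x)}\tau\Big)\int_{-x}^xvf(s,v)\,dv\,dx,\qquad \Psi(\tau)=\mathbb E_Q[\psi_M(\tau)],\tag{1}$$
and put
$$B_0=\frac{k+1}{12}\,\mathbb E_Q\Big[\frac{\partial_vf(M,0)}{f(M,0)^2}\Big],\qquad B_\infty=\frac2k\,\mathbb E_Q\big[f_M(M)\operatorname{cov}_P(\varepsilon,|\varepsilon|\mid M)\big].$$

**Theorem 1.** *Assume (A1)–(A3); the model need not be correct. Then $\hat\mu_B=\hat\mu_{\rm MI}+o_P(n^{-1/2})$ and $\hat\mu_A\to\mu_A$. Let $a\ge1$ be any weight, possibly data-dependent, and put $\tau=a/n$. All limits are in probability.*

*(a) If $\tau\to0$, then $\hat\mu_1(a)=\hat\mu_{\rm MI}+B_0\tau+o_P(\tau+n^{-1/2})$.*

*(b) If $\tau\to\tau_0\in(0,\infty)$, then $\hat\mu_1(a)\to\mu_{\rm MI}+\Psi(\tau_0)$.*

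*(c) If $\tau\to\infty$, then $\hat\mu_1(a)=\hat\mu_A-B_\infty\tau^{-1}+o_P(\tau^{-1}+n^{-1/2})$.*

Call two estimators *equivalent* if they differ by $o_P(n^{-1/2})$.

**Corollary 1.** *Assume (A1)–(A3) and let $a\ge1$ be deterministic.*

*(i) If $\mu_{\rm MI}\ne\mu$, then $\hat\mu_1(a)$ is inconsistent for every $a=o(n)$, even when PMM A is consistent.*

*(ii) If $B_0\ne0$ and $a=o(n)$, then $\hat\mu_1(a)$ is equivalent to PMM B exactly when $a=o(n^{1/2})$. If $B_\infty\ne0$ and $a/n\to\infty$, it is equivalent to PMM A exactly when $a/n^{3/2}\to\infty$.*

*(iii) If the model is correct and $B_0B_\infty\ne0$, then $\hat\mu_1(a)$ is inconsistent when $a/n\to\tau_0$, for all but finitely many $\tau_0\in(0,\infty)$.*

*Remark 1 (Regarding the choice of $a$).* Neighbouring predictions are about $1/n$ apart. The outcome term in $d_1$ therefore governs the choice of donor until $a$ exceeds $n$. Beyond that point, part (c) shows that a deterministic weight only shifts PMM A, to leading order. If the errors are conditionally symmetric about zero, then $\Psi$, $B_0$ and $B_\infty$ all vanish. Simulations with a correct model and normal errors would not reveal these biases.

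*Remark 2 (Regarding the boundary).* Suppose that $M$ has the same compact support $I$ under $P$ and $Q$, as in Yang and Kim (2020). Let the density in (A2) be the restriction to $s\in I$ of a non-negative function obeying the same bounds, and keep (A1) and (A3). Then (a)–(c) hold with an additional remainder $O_P(n^{-1/2}\log^Cn)$.

### 3.2 The second mixed distance

Minimising $d_2$ is the same as matching $\hat y_i$ to
$$(1-\lambda_0)\hat y_j+\lambda_0Y_j,\qquad \lambda_0=1/(1+a).\tag{2}$$

**Theorem 2.** *Assume (A1) and (A2), and let $a\to\infty$ be deterministic, with $a=\infty$ allowed. Assume either (A3), or (A4) together with $a\ge n^\delta$ for some $\delta>0$. Then*
$$\hat\mu_2(a)=\mu_A+\frac{B_1+o(1)}a+O_P(n^{-1/2}\log^Cn),$$
*where*
$$B_1=-\mathbb E_Q\Big[\Big\{\frac{(\sigma_M^2f_M)'}{f_M}+\bar\varepsilon\,(1+\bar\varepsilon')\Big\}(M)\Big].$$

For a correct homoscedastic model with $M$ normal under $P$, we have $B_1=\sigma^2(\mu-\mathbb E_PY)/\mathbb V_P[M]$. This is non-zero whenever the mean of the non-probability sample is biased. A slowly diverging $a$ then preserves consistency but reduces the rate of convergence to $1/a$.

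### 3.3 Predictive mean matching with many covariates

We call the numbers being matched *keys*. Let $Z$ denote a standard normal variable independent of $(X,Y,\omega)$, and consider donor and recipient keys
$$u=M+\alpha^TX+\lambda\varepsilon+\gamma Z,\qquad t=M+\alpha'^TX+\gamma'Z,\qquad\theta=(\alpha,\lambda,\gamma,\alpha',\gamma').\tag{3}$$
The mixture (2) has this form with $\lambda=\lambda_0$ and $\gamma=\gamma'=0$. Ordinary PMM A has it too.

**Proposition 1.** *Assume (A1) and (B1), with $\kappa_n=p/n\le1-c$. On an enlarged probability space there are i.i.d. standard normal variables $Z$, one for each unit and independent of all the $(X,Y,\omega)$, with the following property. With probability tending to one, the fitted values of all donors and recipients are exactly the keys (3) at a random parameter*
$$\hat\theta=\Big(0,\ \kappa_n,\ \sigma\sqrt{\kappa_n(1-\kappa_n)},\ 0,\ \sigma\sqrt{\kappa_n/(1-\kappa_n)}\Big)+O_P(n^{-1/2}).$$

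The next theorem needs neither smoothness nor overlap. PMM A is the case $a=\infty$.

**Theorem 3.** *Assume (A1), (B1) and $p/n\to\kappa\in(0,1)$. Fix $a\in(0,\infty]$ and put*
$$\lambda=\kappa+\lambda_0(1-\kappa),\qquad\gamma=(1-\lambda_0)\sigma\sqrt{\kappa(1-\kappa)},\qquad\gamma'=\sigma\sqrt{\kappa/(1-\kappa)}.$$
*Let $\rho(x)=\mathbb E_P[Y\mid M+\lambda\varepsilon+\gamma Z=x]-x$.*

*(a) $\hat\mu_2(a)\to\mu_{\rm MI}+\mathbb E_Q[\rho(M+\gamma'Z)]$ in probability.*

*(b) Suppose that the model is correct and that, under $P$, $\varepsilon$ is independent of $X$ and the support of $M$ contains an interval. If $a=\infty$ and $\varepsilon$ is normal, the estimator is consistent for every $Q$. In every other case it is inconsistent for some $Q$ whose density with respect to the $P$-law of $X$ lies in $[1/2,2]$.*

*(c) If the model is correct, then $\hat\mu_{\rm MI}-\mu=O_P(n^{-1/2})$. If in addition $Y$ has support $\mathbb R$ under $P$, then PMM B is consistent.*

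The failure in (b) thus comes from the matching step. It can occur with no selection bias at all.

**Corollary 2.** *In Theorem 3(b), let $Q$ be the $P$-law of $X$, let $M$ be normal and let $\varepsilon$ be bounded. As $\kappa\to0$, the limiting bias of PMM A equals*
$$\frac{\sigma^2\,\mathbb E[\varepsilon^3]}{2\,\mathbb V[M]^2}\,\kappa^4+o(\kappa^4).$$

For smaller $p$, the bias is set by the first conditional moment that differs from its normal value. Put
$$D_r(s)=\mathbb E_P[\varepsilon^r\mid M=s]-\mathbb E[(\sigma Z)^r],\qquad \Gamma_r=\frac{(-1)^{r-1}}{(r-1)!}\,\mathbb E_Q\Big[\frac{(D_rf_M)^{(r-1)}(M)}{f_M(M)}\Big].$$

**Theorem 4.** *Assume (A1), (A2), (B1) and either (A3) or (A4). Let the model be correct and $p\le n^{1-\delta}$ for some $\delta>0$. If $r\ge2$ and $D_j=0$ for all $j<r$, then*
$$\hat\mu_A-\mu=(\Gamma_r+o(1))\,(p/n)^{r-1}+O_P(n^{-1/2}\log^Cn).$$
*Under (A3), $\hat\mu_B-\mu=O_P(n^{-1/2})$ over the same range of $p$.*

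When $\Gamma_r\ne0$, the critical dimension is therefore $n^{1-1/(2r-2)}$, up to logarithms.

| First departure from $\mathcal N(0,\sigma^2)$, given $M$ | Order of bias | Critical $p$ |
|---|---|---|
| Variance | $p/n$ | $n^{1/2}$ |
| Third moment | $(p/n)^2$ | $n^{3/4}$ |
| Fourth moment | $(p/n)^3$ | $n^{5/6}$ |

*Remark 3 (Regarding sample splitting).* Two effects compete in the donor key. The noise $\gamma Z$ pulls imputed values towards regions where donors are dense, and the term $\lambda\varepsilon$ pushes them away. For homoscedastic normal errors they cancel exactly. Fitting on an independent sample of size $n$ from $P$ removes only the second effect. Under the assumptions of Theorem 4, the bias term then becomes $(\sigma^2\mathbb E_Q[(f_M'/f_M)(M)]+o(1))\,p/n$, even for normal errors.

## 4 Example

Let the model be correct with $X=(1,M)$ and $M\sim\mathcal N(0,1)$ under $P$. Let $\varepsilon$ be an independent, centred standard Gumbel variable with density $g$. Then $g'(0)/g(0)^2\approx-1.369$, $\mathbb E[\varepsilon|\varepsilon|]\approx0.455$ and $\mathbb E[\varepsilon^3]=2\zeta(3)$. For any $Q$ satisfying (A3),
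$$B_0\approx-0.114\,(k+1)\,\mathbb E_Q[1/f_M(M)],\qquad B_\infty\approx0.911\,k^{-1}\,\mathbb E_Q[f_M(M)],$$
$$B_1=\tfrac{\pi^2}6\,\mathbb E_Q[M],\qquad \Gamma_3=\zeta(3)\,(\mathbb E_Q[M^2]-1).$$
The first two constants never vanish. With $a=n^\nu$, the first mixture underestimates $\mu$ by an amount of exact order $n^{-|\nu-1|}$ for every $\nu\in(1/2,1)\cup(1,3/2)$. The errors are homoscedastic and skewed, so the critical dimension of PMM A is $n^{3/4}$ whenever $\mathbb E_Q[M^2]\ne1$.

## 5 Conclusions

A donor's outcome can enter the matching distance by design, through a mixed distance, or through the fitted regression. We have computed the resulting bias in both cases. A slowly vanishing weight does not in general preserve the behaviour of PMM A. Matching on a single number also does not make the number of covariates irrelevant. Under a correct model with many Gaussian covariates, PMM B can be consistent where PMM A is not.

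The results have limits. The thresholds in Corollary 1 are exact, but Theorems 2 and 4 carry a logarithmic factor and give no limiting distribution. Proposition 1 relies on normality of the additional covariates, so many dummy variables are not covered. Clustered designs and a growing $k$ are also left open.

# Appendix

## A Auxiliary results

Put $L=\log^2n$. A quantity, or the probability of an event, is *negligible* if it is at most $n^Ce^{-cL}$. A union of polynomially many negligible events is negligible. All imputed values below have second moments at most $n^C$. By the Cauchy–Schwarz inequality, negligible events can therefore be ignored in their expectations.

Write $D=(X,Y,Z)$ for a donor and $R=(X,Z)$ for a recipient. By (A1), all these vectors have norm at most $L$ outside a negligible event. Fix a deterministic set $\mathcal A\subset\{|R|\le L\}$ of *active* recipients. The symbols $Q$ and $\mathbb E_Q$ include integration over $Z$.

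### A.1 A uniform deviation bound

Let the keys $u$ and $t$ be linear forms in $D$ and $R$, and let a donor's *cost* be $|u-t|+\eta|Y-t|$, where $0\le\eta\le1$. The coefficients and $\eta$ form a parameter $\theta$ in a set $\Theta_n$, bounded uniformly in $n$. Let $z_\theta(R)$ be the mean outcome of the $k$ cheapest donors, and put $\xi_\theta=z_\theta-t$.

Let $\mathbb E^\circ$ denote expectation when the number of donors is Poisson with mean $n$, with $\xi_\theta=0$ if there are fewer than $k$. Define
$$\Xi(\theta)=\mathbb E^\circ[\omega1_{\mathcal A}\xi_\theta],\qquad V(\theta)=\mathbb E^\circ[1_{\mathcal A}|\xi_\theta|].$$

**Lemma 1.** *Assume (A1) and one of the following, uniformly on $\Theta_n$.*

*(I) $\eta=0$, $u$ has a bounded density, and $\mathbb P[R\in\mathcal A,\,t\in B]\le K\,\mathbb P[u\in B]$ for all intervals $B$, where $1\le K\le n$.*

*(II) Both $t$ and $(u,Y)$ have bounded densities. Active keys $t$ lie in an interval $J_n$ of bounded length. The density of $(u,Y)$ is at least $c$ when $\operatorname{dist}(u,J_n)\le Ln^{-1/2}$ and $|Y-u|\le c$. In this case put $K=1$.*

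*Then, with probability tending to one, for all $\theta\in\Theta_n$,*
$$\Big|\frac1{n_{\rm P}}\sum_i\omega_i1_{\mathcal A}(R_i)\xi_\theta(R_i)-\Xi(\theta)\Big|\le CKL^3\Big(\sqrt{V(\theta)/n}+\frac1n\Big).\tag{4}$$
*In case (II) with $\eta\le1/n$, the same holds when $\xi_\theta$ is replaced throughout by the difference between $z_\theta$ and its value at $\eta=0$.*

*Proof.* Fix $\theta$, make both sample sizes Poisson, and discard donors with $|D|>L$. We cut the line of keys into *blocks*. The counting statements below hold outside a negligible event, by Poisson tail bounds.

In case (I), take $\lceil n/L\rceil$ intervals of equal probability under the law of $u$, and put $b=CL$. Each block contains at least $k+1$ donors and at most $CKL$ active recipients.

In case (II), take intervals of length $h$, where
$$h=L\max\{1/n,\sqrt{\eta/n}\},\qquad b=CL\min\{1,(n\eta)^{-1/2}\},\qquad nhb=CL^2.\tag{5}$$
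In a block meeting $J_n$, the expected number of donors with $\eta|Y-u|\le h$ is at least $cnh\min(1,h/\eta)\ge cL$. So the block contains $k+1$ such donors, and each costs at most $3h$ for any recipient in it. The block contains at most $Cnh$ active recipients. Any donor of cost at most $4h$ has $|Y-t|\le b$.

Thus, in both cases:

- the $k+1$ cheapest donors of an active recipient lie at most three blocks away;
- $|Y-t|\le b$ for every donor whose cost is at most $n^{-2}$ above the $k$th smallest;
- $b$ times the number of active recipients in a block is at most $CKL^2$.

For a block $B$, let $\zeta_B$ be the sum of $\omega\xi_\theta$ over its active recipients, with donors sought only in the seven blocks centred at $B$. Replace $\zeta_B$ by zero if $|\zeta_B|>CKL^2$. Outside a negligible event, $\sum_B\zeta_B$ is the sum in (4). Hence $\mathbb E\sum_B\zeta_B=n_{\rm P}\Xi+o(1)$ and $\sum_B\mathbb E\zeta_B^2\le CKL^2(nV+1)$.

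The $\zeta_B$ split into seven families of independent variables. Bernstein's inequality for each family gives (4) outside a negligible event. Conditioning on the sample sizes being $n$ and $n_{\rm P}$ multiplies probabilities by at most $Cn$. So (4) and the three properties above also hold for the actual samples.

This argument applies to any function of the recipient and its $k+1$ cheapest donors that is bounded by $2b$. It also applies to the stated difference, because $h$ and $b$ do not depend on $\eta\le1/n$.

It remains to obtain uniformity. Take an $n^{-3}$-net of $\Theta_n$, which has polynomial size. Moving $\theta$ to its nearest net point changes each cost by at most $x_n=CLn^{-3}$. The selected donors can change only if the gap between the $k$th and $(k+1)$th costs at the net point is at most $2x_n$. In the Poisson model the costs have intensity at most $CnL$, so
$$\mathbb P[\text{gap}\le x]\le CnLx.\tag{6}$$
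Apply the bound just proved to $b\,1\{\text{gap}\le2x_n\}$. Its sum over active recipients is at most $CKL^3$ at every net point. Hence the sum in (4) changes by at most $CKL^3$ between $\theta$ and its net point. By (6), $\Xi$ and $V$ change by at most $CL^3n^{-2}$. For the difference, use the gaps at both $\eta$ and $0$. A union bound over the net finishes the proof. ∎

### A.2 Matching on a scalar key

Consider the keys (3) with $\eta=0$. Let $f_\theta$ and $q_\theta$ be the densities of $u$ and $t$, and let $\rho_\theta(x)=\mathbb E_P[Y-u\mid u=x]$. Let $\theta_n=(0,\lambda_n,\gamma_n,0,\gamma_n')$ be bounded and deterministic, and put $t_n=M+\gamma_n'Z$.

**Lemma 2.** *Assume (A1). Suppose that, whenever $|\theta-\theta_n|\le Ln^{-1/2}$, we have $f_\theta\le C$ and*
$$f_\theta(x)\ge cn^{-1/2},\qquad q_\theta(x)\le Kf_\theta(x),\qquad|\nabla_{x,\theta}\,\rho_\theta(x)|\le K\tag{7}$$
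*for all $R\in\mathcal A$ and $|x-t_n|\le L^3n^{-1/2}$, where $1\le K\le n$. Then matching at any random $\hat\theta=\theta_n+O_P(n^{-1/2})$ gives*
$$\hat\mu=\mu_{\rm MI}+\mathbb E_Q[1_{\mathcal A}\rho_{\theta_n}(t_n)]+O_P\big(KL^4n^{-1/2}+L\,Q(\mathcal A^c)\big).$$

*Proof.* Write each imputed value as $t+\xi$. The weighted mean of the keys $t$ is $\mu_{\rm MI}+O_P(n^{-1/2})$. Inactive recipients contribute $O_P(L\,Q(\mathcal A^c))$ to the weighted mean of $\xi$. For active recipients, Lemma 1(I) applies with $V\le CL$.

To evaluate $\Xi(\theta)$, note that $|t-t_n|\le CL^2n^{-1/2}$. By (7), the selected keys lie within $Ln^{-1/2}$ of $t$ outside a negligible event. Given all keys, the mean of $\xi_\theta$ is the average of $u_j-t+\rho_\theta(u_j)$ over the selected donors. By (7) this is $\rho_{\theta_n}(t_n)+O(KL^2n^{-1/2})$. ∎

### A.3 Verification of (7) for small parameters

Assume (A2) and write $\alpha^TX=\alpha_0M+\alpha_1^TW$. With $s_\theta=(x-\alpha_1^TW-\lambda v-\gamma Z)/(1+\alpha_0)$,
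$$f_\theta(x)=\frac{\mathbb E_P\int f(s_\theta,v\mid W)\,dv}{1+\alpha_0},\qquad (f_\theta\rho_\theta)(x)=\frac{\mathbb E_P\int(s_\theta+v-x)f(s_\theta,v\mid W)\,dv}{1+\alpha_0}.\tag{8}$$
For small $\theta$, both functions are smooth in $(x,\theta)$ and $f_\theta\le C$.

*Under (A3)*, suppose that $\theta_n\to0$ and $L\gamma_n'\to0$, and take $\mathcal A=\{|R|\le L\}$. We have $q_\theta\le C$, and $f_\theta(x)\ge c$ on a fixed neighbourhood of $I\times\{0\}$. So $\rho_\theta(x)$ has bounded derivatives there, and (7) holds with $K=C$.

*Under (A4)*, suppose that $|\theta_n|\le Cn^{-\delta/2}$, where we may assume $\delta\le1$. Take $\mathcal A=\{|R|\le L,\ f_M(M)\ge n^{-1/2}\}$, so that $Q(\mathcal A^c)\le CLn^{-1/2}$. Consider an active recipient with $M=s$, and any $(x,\theta)$ within $L^Cn^{-\delta/2}$ of $(s,0)$.

By (A2), the region $|W|+|v|+|Z|>L$ contributes negligibly to (8) and its derivatives. Elsewhere $|s_\theta-s|\le L^Cn^{-\delta/2}$, so (A4) and Gronwall's inequality give
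$$f(s_\theta,v\mid W)=\{1+O(L^Cn^{-\delta/2})\}f(s,v\mid W),\qquad|\partial_s^jf(s_\theta,v\mid W)|\le L^Cf(s,v\mid W).\tag{9}$$
Hence $f_\theta(x)=\{1+O(L^Cn^{-\delta/2})\}f_M(s)$, and every derivative of fixed order of the functions in (8) is $O(L^Cf_M(s))$. Also $q_\theta(x)$ is at most $C$ times the density of $t$ under $P$, which is $O(f_M(s))$ by the same argument. So (7) holds with $K=L^C$.

## B Main results

### B.1 Proof of Theorem 1

With probability tending to one, $|\hat\beta-\beta^*|\le Ln^{-1/2}$ for the least squares estimate $\hat\beta$, and all recipients lie in $\mathcal A=\{|R|\le L\}$. Their predictions are then within $L^2n^{-1/2}$ of $I$. By (A3), $Y$ has a density bounded below near $I$. Outside a negligible event, every interval of length $L/n$ there contains $k$ outcomes. Hence $\hat\mu_B-\hat\mu_{\rm MI}=O_P(L/n)$.

For $|\beta-\beta^*|\le Ln^{-1/2}$, write $X^T\beta=(1+\alpha_0)M+\alpha_1^TW$. The density of $(X^T\beta,Y)$ under $P$ is
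$$g_\beta(u,y)=\frac{\mathbb E_P\,f(s_W,y-s_W\mid W)}{1+\alpha_0},\qquad s_W=\frac{u-\alpha_1^TW}{1+\alpha_0}.\tag{10}$$
For $u$ in a compact set, this function and its derivatives are continuous in $\beta$ and bounded by $Ce^{-c|y|}$. Thus Lemma 1(II) applies, uniformly in $\beta$ and $\eta=1/a\in[0,1]$. We now compute $\Xi$.

*Step 1: freezing the intensity.* Fix a recipient key $t$ and put $\phi(v)=g_\beta(t,t+v)$. Compare the Poisson process of donors $(u,y)$, of intensity $ng_\beta(u,y)$, with the process of intensity $n\phi(y-t)$.

In both processes, outside a negligible event, the $k$ cheapest points satisfy $|y-t|\le b$ and lie in the region $\{|u-t|\le3h,\ \eta|y-t|\le3h\}$. Here $h,b$ are as in (5). On this region the intensities differ in total mass by at most $Cnh^2\min(1,h/\eta)\le CL^2h$. The processes can be coupled to agree there except with that probability. The two means of $z-t$ therefore differ by $O(L^2hb)=O(L^4/n)$.

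*Step 2: the frozen mean.* Let $\eta>0$, $v=y-t$ and $x=a|u-t|+|v|$. In the frozen process, the points $(x,v)$ have intensity $2\tau^{-1}\phi(v)1\{|v|<x\}$. The expected number with first coordinate below $x$ is $\Lambda(x)/\tau$, where $\Lambda(x)=2\int(x-|v|)_+\phi(v)\,dv$. So a point inserted at $(x,v)$ is selected with probability $H_k(\Lambda(x)/\tau)$.

By the Mecke equation (Last & Penrose, 2017, Theorem 4.1), the expected sum of the selected $v$ is the integral of $v$ times this probability against the intensity. The frozen mean is thus
$$\psi(\tau)=\frac2{k\tau}\int_0^\infty H_k(\Lambda(x)/\tau)\int_{-x}^xv\phi(v)\,dv\,dx.$$
For $\eta=0$ it is $\bar v=\int v\phi/\int\phi$. We shall use
$$\Lambda(x)\ge c\min(x,x^2),\qquad\Big|\int_{-x}^xv\phi\Big|\le C\min(1,x^3),$$
$$\int_0^\infty H_k(x)\,dx=k,\qquad\int_0^\infty xH_k(x)\,dx=\frac{k(k+1)}2.$$
The last two identities hold because $H_k$ is the survival function of a Gamma$(k,1)$ variable.

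*Step 3: limits.* Let $\beta\to\beta^*$ and $t\to s\in I$. Then $\phi$ and $\phi'$ converge uniformly to $f(s,\cdot)$ and $\partial_vf(s,\cdot)$, and $\bar v\to\bar\varepsilon(s)$. If $\tau\to\tau_0$, dominated convergence gives $\psi(\tau)\to\psi_s(\tau_0)$.

If $\tau\to0$, substitute $x=\sqrt\tau\,y$. Then
$$\Lambda(x)/\tau\to2f(s,0)y^2,\qquad \tau^{-3/2}\int_{-x}^xv\phi\to\tfrac23\partial_vf(s,0)y^3.$$
The integrand is dominated by $Cy^3H_k(c\min(y,y^2))$, so
$$\frac{\psi(\tau)}\tau\to\frac{4\,\partial_vf(s,0)}{3k}\int_0^\infty y^3H_k(2f(s,0)y^2)\,dy=\frac{(k+1)\,\partial_vf(s,0)}{12f(s,0)^2}.$$

If $\tau\to\infty$, use $\Lambda'(x)=2\int_{-x}^x\phi$ and $\int H_k=k$ to write
$$\tau\{\psi(\tau)-\bar v\}=-\frac2k\int_0^\infty H_k(\Lambda(x)/\tau)\int_{|v|>x}(v-\bar v)\phi(v)\,dv\,dx.$$
The inner integral is at most $Ce^{-cx}$ in absolute value, and $H_k(\Lambda(x)/\tau)\to1$. By Fubini's theorem the limit is
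$$-\frac2k\int|v|\{v-\bar\varepsilon(s)\}f(s,v)\,dv=-\frac2kf_M(s)\operatorname{cov}_P(\varepsilon,|\varepsilon|\mid M=s).$$

All these quantities are bounded uniformly in $t$, so the limits can be averaged over recipients. They hold along every deterministic sequence $(\beta,\tau)$ in the stated ranges. By passing to almost surely convergent subsequences, they also hold in probability along random ones.

*Step 4: fluctuations.* We always have $V\le CL$. With (4), this proves (b) and $\hat\mu_A\to\mu_A$.

For $\tau\le1$, (5) gives $V\le CL\sqrt\tau$. The error from (4) and Step 1 is $O(L^4\tau^{1/4}n^{-1/2}+L^4/n)$. This is $o(n^{-1/2})$ if $\tau\le n^{-1/4}$ and $o(\tau)$ otherwise, which proves (a).

For $\tau\ge1$, apply Lemma 1 to the difference from PMM A. The selected donors differ only if the gap at $\eta=0$ is at most $CL\eta$. By (6), $V\le CL^3/\tau$ up to a negligible term. The error is $O(L^5\tau^{-1/2}n^{-1/2}+L^4/n)$. This is $o(n^{-1/2})$ if $\tau\ge n^{1/4}$ and $o(1/\tau)$ otherwise, which proves (c). ∎

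*Proof of Remark 2.* Remove from $\mathcal A$ the recipients whose $M$ is within $L^3n^{-1/2}$ of an endpoint of $I$. They contribute $O_P(L^4n^{-1/2})$. For the others, we have $s_W\in I$ whenever $|u-t|\le3Ln^{-1/2}$ and $|W|\le L$. So (10) holds on this range up to the negligible contribution of $|W|>L$. Lemma 1(II) and Step 1 use smoothness and lower bounds only on this range, and the rest of the proof is unchanged. ∎

*Proof of Corollary 1.* Parts (i) and (ii) follow directly from Theorem 1(a) and (c). For (iii), the bounds in Step 2 show that (1) extends holomorphically to $\operatorname{Re}(1/\tau)>0$. Under a correct model $\bar\varepsilon=0$. Step 3 then gives $\Psi(\tau)\sim B_0\tau$ at zero and $\Psi(\tau)\sim-B_\infty/\tau$ at infinity. The zeros of $\Psi$ in $(0,\infty)$ are therefore isolated and lie in a compact set, so there are finitely many. ∎

### B.2 Proof of Theorem 2

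By (2), the keys have the form (3) with $\hat\theta=\theta_n+O_P(n^{-1/2})$ and $\theta_n=(0,\lambda_0,0,0,0)$. Section A.3 shows that Lemma 2 applies. By (8),
$$\rho_{\theta_n}(s)=(1-\lambda_0)\frac{\int vf(s-\lambda_0v,v)\,dv}{\int f(s-\lambda_0v,v)\,dv}.$$
Put $F_j(s)=\int v^jf(s,v)\,dv$, so that $F_1=\bar\varepsilon f_M$ and $F_2=(\sigma_M^2+\bar\varepsilon^2)f_M$. At $\lambda_0=0$ the expression above equals $\bar\varepsilon$, and its derivative in $\lambda_0$ is
$$-\bar\varepsilon-\frac{F_2'}{f_M}+\bar\varepsilon\,\frac{F_1'}{f_M}=-\frac{(\sigma_M^2f_M)'}{f_M}-\bar\varepsilon(1+\bar\varepsilon').$$
On $\mathcal A$, the Taylor remainder is $O(\lambda_0^2)$ under (A3) and $O(L^C\lambda_0^2)$ under (A4). It is $o(\lambda_0)$ in both cases.

The ratios $F_j^{(i)}/f_M$ have all moments under $Q$. Under (A3) they are bounded on $I$. Under (A4) they are bounded by conditional expectations, given $M$, of polynomials in $|M|+|\varepsilon|+|W|$. Removing $1_{\mathcal A}$ therefore changes the coefficient of $\lambda_0$ by $o(1)$. It changes the constant term by $O(L^2n^{-1/2})$, since $\bar\varepsilon(M)$ has an exponential moment under $Q$. Finally, $a\lambda_0\to1$ when $a$ is finite. ∎

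### B.3 Proof of Proposition 1

Condition on the donors' $n\times d$ matrix $\mathbb X$ and outcome vector $\mathbf y$. Let $\tilde\beta$ and $\mathbf r$ be the coefficient and residual from regressing $\mathbf y$ on $\mathbb X$ alone. With probability tending to one, $\mathbb X$ has full rank and $\mathbf r\ne0$. Otherwise take the $Z$'s to be fresh normal variables. By (A1), $\tilde\beta-\beta^*$ and $|\mathbf r|/\sqrt n-\sigma$ are $O_P(n^{-1/2})$.

Let $\mathbb G$ be the matrix of additional covariates. Let $\mathbb H$ be its projection onto the orthogonal complement of the columns of $\mathbb X$, a space of dimension $N=n-d$. The fitted vector is $\mathbb X\tilde\beta+\Pi\mathbf r$, where $\Pi$ projects onto the columns of $\mathbb H$. These columns span a uniformly distributed $p$-dimensional subspace of that complement. Hence
$$\Pi\mathbf r=T\mathbf r+\sqrt{T(1-T)}\,|\mathbf r|\,\mathbf w,\qquad T=|\Pi\mathbf r|^2/|\mathbf r|^2\sim\mathrm{Beta}\big(\tfrac p2,\tfrac{N-p}2\big).$$
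By invariance under rotations fixing $\mathbb X$ and $\mathbf r$, the vector $\mathbf w$ is uniform on the unit sphere of $\operatorname{span}(\mathbb X,\mathbf r)^\perp$. A chi variable with $j$ degrees of freedom is $\sqrt j+O_P(1)$, so $\sqrt T=\sqrt{\kappa_n}+O_P(n^{-1/2})$.

Draw independently a chi variable $\chi$ with $N-1$ degrees of freedom, $c_1\sim\mathcal N(0,(\mathbb X^T\mathbb X)^{-1})$ and $c_2\sim\mathcal N(0,|\mathbf r|^{-2})$. Put
$$\mathbf Z=\chi\mathbf w+\mathbb Xc_1+c_2\mathbf r.$$
Its conditional law is $\mathcal N(0,I_n)$, so it is independent of $(\mathbb X,\mathbf y)$. With $\hat\gamma=\sqrt{T(1-T)}\,|\mathbf r|/\chi$, the fitted vector equals
$$\mathbb X(\tilde\beta-\hat\gamma c_1)+(T-\hat\gamma c_2)\mathbf r+\hat\gamma\mathbf Z.$$
Here $r_j=\varepsilon_j-X_j^T(\tilde\beta-\beta^*)$ and $c_1,c_2=O_P(n^{-1/2})$. This is the claimed donor key.

Let $\hat b=(\mathbb H^T\mathbb H)^{-1}\mathbb H^T\mathbf r$ be the fitted coefficient of $G$. Write $\mathbb H=O\Sigma^{1/2}$, where $\Sigma=\mathbb H^T\mathbb H$ is Wishart$_p(N,I)$ and independent of the orthonormal frame $O$. For any non-zero $x$ independent of $\Sigma$, the ratio $|x|^2/x^T\Sigma^{-1}x$ is chi-squared with $N-p+1$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12). Taking $x=O^T\mathbf r$, for which $|x|^2=T|\mathbf r|^2$, gives
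$$|\hat b|=\sigma\sqrt{\kappa_n/(1-\kappa_n)}+O_P(n^{-1/2}).$$

The fitted coefficient of $X$ is $\tilde\beta-(\mathbb X^T\mathbb X)^{-1}\mathbb X^T\mathbb G\hat b$. Since $\mathbb X^T\mathbb G$ is independent of $\mathbb H$, the second term is conditionally $\mathcal N(0,|\hat b|^2(\mathbb X^T\mathbb X)^{-1})$ and hence $O_P(n^{-1/2})$.

For recipients put $Z_i=G_i^T\hat b/|\hat b|$. These are i.i.d. standard normal given all donor variables and all $(X_i,\omega_i)$. This gives the recipient key, with $\hat\gamma'=|\hat b|$. ∎

### B.4 Proof of Theorem 3

(a) By Proposition 1 and (2), matching uses the keys (3) at $\theta_n+O_P(n^{-1/2})$, where $\theta_n\to(0,\lambda,\gamma,0,\gamma')$ and $\gamma,\gamma'>0$.

For $\theta$ near this limit, let $\varphi$ be the density of the normal term in $u$, and let $U_0$ be the rest of $u$. Then
$$f_\theta(x)=\mathbb E_P[\varphi(x-U_0)],\qquad f_\theta(x)\{\rho_\theta(x)+x\}=\mathbb E_P[Y\varphi(x-U_0)].$$
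Both functions and their first derivatives in $(x,\theta)$ are bounded. Also $q_\theta\le C$. Since $\mathbb P[|U_0|\le C]\ge1/2$, we have $f_\theta(x)\ge ce^{-Cx^2}$.

With $\mathcal A=\{|R|\le(\log n)^{1/4}\}$, condition (7) therefore holds with $K=n^{o(1)}$, and $L\,Q(\mathcal A^c)\to0$. By Jensen's inequality,
$$e^{c|\rho_\theta(x)+x|}\le\mathbb E_P[e^{c|Y|}\mid u=x]\le C/f_\theta(x),$$
so $|\rho_\theta(x)|\le C(1+x^2)$. Lemma 2 and dominated convergence give (a).

(b) Put $m(s)=\mathbb E[\rho(s+\gamma'Z)]$, so that the limiting bias is $\mathbb E_Q[m(M)]$. Suppose that it vanishes for all $Q$ with density in $[1/2,2]$. Taking density one, and then small mean-zero perturbations of it, shows that $m(M)=0$ almost surely under $P$. As a Gaussian convolution of a function of polynomial growth, $m$ is analytic. It vanishes on an interval and hence everywhere. Completeness of the normal location family gives $\rho=0$.

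It remains to decide when $\rho=0$. Let $U=M+\lambda\varepsilon+\gamma Z$ and let $\Phi$ be the characteristic function of $\varepsilon$. Since $Y-U=(1-\lambda)\varepsilon-\gamma Z$, independence gives
$$\mathbb E_P[(Y-U)e^{ixU}]=-i\,\mathbb E_P[e^{ixM}]\,e^{-\gamma^2x^2/2}\big\{(1-\lambda)\Phi'(\lambda x)+\gamma^2x\,\Phi(\lambda x)\big\}.$$
We have $\rho=0$ exactly when this vanishes for all $x$. In that case the expression in braces vanishes near zero, so there
$$\Phi(x)=\exp\Big\{-\frac{\gamma^2x^2}{2\lambda(1-\lambda)}\Big\}.$$
The exponential moment makes $\Phi$ analytic, so the identity holds everywhere. Conversely, this $\Phi$ makes the braces vanish.

Thus $\rho=0$ exactly when $\varepsilon$ is normal and $\gamma^2=\lambda(1-\lambda)\sigma^2$. The last equation reduces to $(1-\lambda_0)\kappa=\lambda$, that is, $\lambda_0=0$.

(c) By Proposition 1, $\hat\mu_{\rm MI}=\mu_{\rm MI}+O_P(n^{-1/2})$ and $n_{\rm P}^{-1}\sum_i\hat y_i^2=O_P(1)$. If $Y$ has support $\mathbb R$, the distance from $x$ to the $k$th nearest outcome tends to zero uniformly on compact sets, almost surely. This distance is also at most $|x|+\max_{j\le k}|Y_j|$. Splitting the recipients at $|\hat y_i|=A$ and letting $A\to\infty$ gives $\hat\mu_B-\hat\mu_{\rm MI}\to0$. ∎

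*Proof of Corollary 2.* Let $\varphi$, $f_\kappa$ and $q_\kappa$ be the densities of $M+\gamma Z$, $U$ and $M+\gamma'Z$. Gaussian integration by parts gives
$$f_\kappa(x)=\mathbb E[\varphi(x-\kappa\varepsilon)],\qquad (f_\kappa\rho)(x)=(1-\kappa)\,\mathbb E\big[\varepsilon\varphi(x-\kappa\varepsilon)+\kappa\sigma^2\varphi'(x-\kappa\varepsilon)\big].$$
Also $\gamma'^2-\gamma^2=2\sigma^2\kappa^2+O(\kappa^3)$. Taylor's theorem yields the pointwise limits
$$\kappa^{-2}\rho\to\tfrac12\mathbb E[\varepsilon^3]\,f_M''/f_M,\qquad\kappa^{-2}(q_\kappa-f_\kappa)\to\tfrac12\sigma^2f_M''.$$
As $\varphi$ is normal and $\varepsilon$ is bounded, the left sides are bounded by $Ce^{C|x|}$ and $Ce^{-cx^2}$ respectively. Since $\int\rho f_\kappa=\mathbb E[Y-U]=0$, the bias equals $\int\rho\,(q_\kappa-f_\kappa)$. Dominated convergence and $\int(f_M'')^2/f_M=2/\mathbb V[M]^2$ finish the proof. ∎

### B.5 Proof of Theorem 4

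Write $\kappa=p/n$. Let $\theta_n$ be the deterministic parameter in Proposition 1, so that $\gamma_n^2=\kappa(1-\kappa)\sigma^2$ and $|\theta_n|\le Cn^{-\delta/2}$. By Section A.3 and Lemma 2,
$$\hat\mu_A-\mu=\mathbb E_Q[1_{\mathcal A}\rho_{\theta_n}(t_n)]+O_P(L^Cn^{-1/2}).$$
From (8) and Gaussian integration by parts,
$$\begin{aligned}(f_{\theta_n}\rho_{\theta_n})(x)&=\mathbb E\int\{(1-\kappa)v-\gamma_nZ\}\,f(x-\gamma_nZ-\kappa v,v)\,dv\\&=(1-\kappa)\,\mathbb E\int(vf+\kappa\sigma^2\partial_sf)(x-\gamma_nZ-\kappa v,v)\,dv.\end{aligned}$$
Expand the last integral in the shift $\kappa v$. With $F_j$ as in Section B.2 and $F_{-1}=0$, the coefficient of $\kappa^j$ is
$$\frac{(-1)^j}{j!}\,\big(F_{j+1}-j\sigma^2F_{j-1}\big)^{(j)}(x-\gamma_nZ).$$
The moments $m_j$ of $\mathcal N(0,\sigma^2)$ satisfy $m_{j+1}=j\sigma^2m_{j-1}$, and by assumption $F_j=m_jf_M$ for $j<r$. So the coefficients with $j\le r-2$ vanish. For $j=r-1$, the function being differentiated is $D_rf_M$.

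Take an active recipient with $M=s$ and put $x=t_n$. The event $|Z|>L$ contributes negligibly to the inner expectation. Outside it, $|x-\gamma_nZ-s|\le CL\sqrt\kappa$, and the Taylor remainder is $O(L^C\kappa^rf_M(s))$. This follows from (A2) and $f_M(s)\ge c$ under (A3), and from (9) under (A4). The same bounds let us replace $x-\gamma_nZ$ by $s$ and $f_{\theta_n}(x)$ by $f_M(s)$. Uniformly on $\mathcal A$, we obtain
$$\rho_{\theta_n}(t_n)=\kappa^{r-1}\Big\{\frac{(-1)^{r-1}}{(r-1)!}\,\frac{(D_rf_M)^{(r-1)}(s)}{f_M(s)}+O(L^Cn^{-\delta/2})\Big\}.$$
The ratio is $Q$-integrable by Section B.2, and $Q(\mathcal A^c)\to0$. This proves the expansion.

Under (A3), all recipient predictions are within $o(1)$ of $I$ with probability tending to one. The spacing argument in Section B.1 gives $\hat\mu_B=\hat\mu_{\rm MI}+O_P(L/n)$, and Proposition 1 gives $\hat\mu_{\rm MI}=\mu+O_P(n^{-1/2})$. ∎

*Proof of Remark 3.* With an independent fit, the donor keys are constructed like the recipient keys in Section B.3. So $\lambda_n=0$ and $\gamma_n^2=\gamma_n'^2=\sigma^2\kappa/(1-\kappa)$. Since $F_1=0$, (8) and Gaussian integration by parts give $(f_{\theta_n}\rho_{\theta_n})(x)=\gamma_n^2\,\mathbb E[f_M'(x-\gamma_nZ)]$. Lemma 2 and the bounds just used give the stated term. ∎
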